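# Correlated measurement error does not always average out of mutual information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging $B$ replicates drives measurement error to zero. We ask whether the mutual information between two averaged measurements then converges to that between the true signals. We assume that the true mutual information is finite. The errors are additive, i.i.d. across replicates and independent of the signals, with zero mean, finite variance and finite joint entropy. Let $\rho$ be the correlation between the errors of the two signals, and let $L=-\frac12\log(1-\rho^2)$. If neither marginal distribution has a singular continuous part, the bias converges to $L$ times the probability that both signals lie at atoms. For arbitrary signals the bias need not converge, and we bound its logarithmic average over $B$ using local dimensions. For constant dimensions $d_x,d_y$, the limiting bounds are $L(1-d_x-d_y)_+$ and $L(1-\max(d_x,d_y))$, and every value between them occurs. We also give a necessary and sufficient condition for the bias to vanish. It rests on upper and lower bounds, by products of Fisher informations, for the information that correlated Gaussian noise creates between independent variables. We extend the formula for atoms to sample-specific error distributions and show that suitable added noise removes the limiting bias.

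**Keywords:** measurement error, mutual information, Fisher information, local dimension, zero inflation.

## 1 Introduction

Mutual information measures dependence without assuming its form. When the signals are measured with error, the simplest remedy is to repeat each measurement and work with the averages. For Pearson correlation, this remedy succeeds as the number of replicates grows. We determine when it succeeds for mutual information.

The difficulty is that mutual information does not change when a variable is rescaled. If both signals are constant and the errors are Gaussian and correlated, the averages share the same positive amount of information for every number of replicates. A signal need not be constant for this to matter. Zero-inflated distributions, which arise in single-cell expression data [3], are constant on a positive fraction of samples. Singular distributions can look constant at some scales and smooth at others.

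Spearman [2] corrected the correlation coefficient for measurement error. Ma and Kingsford [1] developed corrections for mutual information. They allow the errors of the two signals to be dependent, and they take the average of replicates as their baseline. For signals grouped into a fixed set of categories, they note that the bias of the baseline vanishes as the number of replicates grows. They do not determine its limit for real-valued signals. With independent errors the answer is classical: data processing and lower semicontinuity [4] force the bias to vanish. With dependent errors, data processing no longer bounds the observed information by the true information.

The closest theory concerns the information between a signal and its own measurement. At small noise this quantity grows at a rate given by Rényi's information dimension [5, 6], which also governs interference channels [7] and has analogues for $\alpha$-mutual information [8]. Such expansions have an error of $o(\log B)$, whereas the bias studied here is bounded. Wu and Verdú [9] introduced a finer quantity, the minimum mean-square error (MMSE) dimension. They evaluated it for mixtures of atoms and a density and studied it for self-similar distributions. On the estimation side, Gao et al. [3] treat discrete–continuous mixtures observed without error. Gorle and Weissman [10] obtain the sampling bias of a nearest-neighbor estimator when channel noise vanishes and the information diverges. To our knowledge, the limiting bias caused by correlated errors has not been characterized.

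In this work, we study that bias for signals with finite mutual information and errors with finite variance and entropy. We find its limit for mixtures of atoms and densities (Theorem 1), also when each sample has its own error distribution (Theorem 5). For arbitrary signals and a common error distribution, we give sharp bounds on its logarithmic average (Theorem 2) and determine exactly when it vanishes (Theorem 4). The main tool for the last result is a two-sided inequality for independent signals in Gaussian noise, valid at every noise level (Theorem 3). No moment condition is placed on the signals.

## 2 Methods

### 2.1 Problem setup and the bias of the baseline

Let $\mu=(\mu_x,\mu_y)$ be the real-valued true signals of a sample, with marginal distributions $P_x$ and $P_y$. The $j$th replicate is $\mu+\epsilon_j$, and the baseline uses

$$(\bar X,\bar Y)=\mu+\frac1B\sum_{j=1}^B\epsilon_j .$$

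We make two assumptions.

- **(A1)** $I(\mu_x;\mu_y)<\infty$.
- **(A2)** The vectors $\epsilon_j$ are i.i.d. and independent of $\mu$. They have zero mean, finite covariance, and a density on $\mathbb R^2$ with finite differential entropy.

After rescaling the axes, both error variances are 1 and the correlation is $\rho\in(-1,1)$. Logarithms are natural. We study

$$b_B=I(\bar X;\bar Y)-I(\mu_x;\mu_y).$$

This is the large-sample bias of any estimator that is consistent for the mutual information of the averages.

Let $G=(G_x,G_y)$ be a centered Gaussian vector with the covariance of $\epsilon_1$, and put

$$L=I(G_x;G_y)=-\tfrac12\log(1-\rho^2).$$

For $U\sim P$ and $V\sim Q$, with $U,V,G$ independent, define the *spurious information*

$$N_t(P,Q)=I(U+\sqrt t\,G_x;\,V+\sqrt t\,G_y).$$

Data processing gives $0\le N_t(P,Q)\le I(U,G_x;V,G_y)=L$.

The general problem reduces to this quantity. At level $n$, divide each axis into categories: the dyadic intervals of length $2^{-n}$ in $[-n,n)$, and one category for the rest of the line. Discard categories of probability zero. Let $P_i$ be the distribution of $\mu_x$ given its category $i$, and let $Q_k$ be that of $\mu_y$ given its category $k$. Let $\pi_{ik}$ be the probability of the pair $(i,k)$.

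**Lemma 1.** *Under (A1) and (A2),*

$$\lim_{n\to\infty}\limsup_{B\to\infty}\Big|b_B-\sum_{i,k}\pi_{ik}N_{1/B}(P_i,Q_k)\Big|=0 .$$

*In particular, every limit point of $b_B$ lies in $[0,L]$.*

*Sketch of proof.* We replace the averaged error by a Gaussian one, and we make the signals independent within each pair of categories. Both changes have a small effect uniformly in the noise level. The categories can then be read from the measurements, and the chain rule applies. See Appendix Sections S1.1 and S1.2 for the full proof. □

### 2.2 Discrete–continuous case: computing the bias from the atoms

Let $A_x$ and $A_y$ be the sets of atoms of $P_x$ and $P_y$.

**Theorem 1.** *Assume (A1) and (A2), and suppose that neither $P_x$ nor $P_y$ has a singular continuous part. Then*

$$\lim_{B\to\infty}b_B=L\cdot\mathbb P(\mu_x\in A_x,\ \mu_y\in A_y).$$

At an atom, a precise measurement identifies the true value and therefore reveals its own error. At a typical point of a density, it reveals almost nothing about the error. The two errors contribute their shared information only when both are revealed. The proof is in Appendix Section S1.3.

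### 2.3 General case: bounding the bias using local dimension

Let $D_n(a)$ be the dyadic interval of length $2^{-n}$ that contains $a$. The lower and upper local dimensions $\underline d_x(a)$ and $\overline d_x(a)$ are the lower and upper limits of

$$\frac{-\log P_x(D_n(a))}{n\log 2}.$$

Define $\underline d_y$ and $\overline d_y$ in the same way. Since $b_B$ can oscillate, we use its logarithmic average

$$\langle b\rangle_M=\frac1{\log M}\sum_{B\le M}\frac{b_B}{B}.$$

**Theorem 2.** *Assume (A2).*

*(a) For all signals satisfying (A1),*

$$\liminf_{M\to\infty}\langle b\rangle_M\ge L\,\mathbb E\big(1-\overline d_x(\mu_x)-\overline d_y(\mu_y)\big)_+,$$

$$\limsup_{M\to\infty}\langle b\rangle_M\le L\,\mathbb E\big[1-\max\big(\underline d_x(\mu_x),\underline d_y(\mu_y)\big)\big].$$

*(b) Let $d_x,d_y\in[0,1]$ and $(1-d_x-d_y)_+\le\theta\le1-\max(d_x,d_y)$. There are independent signals in $[0,1]$, with local dimensions almost surely $d_x$ and $d_y$, for which $\langle b\rangle_M\to\theta L$. If $0<\theta<1$, these signals have $\liminf b_B=0$ and $\limsup b_B=L$.*

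*Sketch of proof.* Knowing one Gaussian error reduces the standard deviation of the other by the factor $e^{-L}$. Hence $N_t$ is controlled by the information that each signal gains over a window of length $L$ on the logarithmic scale. The average gain is $L$ times the dimension. For (b), we choose which binary digits of each signal are random. See Appendix Section S1.4 for the full proof. □

The interval in (b) is the Fréchet interval for the intersection of two events with probabilities $1-d_x$ and $1-d_y$. When $\rho\ne0$ and the dimensions sum to less than 1, averaging always fails. The two bounds in (a) coincide if, almost surely, both local dimensions exist and one of them is 0 or 1.

### 2.4 General case: deciding when the bias vanishes using Fisher information

Dimension does not decide every case, because the scales at which the two signals look discrete may or may not coincide. We need a quantity that depends on the scale.

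Let $\phi_t$ be the $N(0,t)$ density, and write $J(p)=\int p'^2/p$ for Fisher information. For $U\sim P$ and an independent standard normal $Z$, put

$$j_P(t)=t\,J(P*\phi_t)=\mathbb E\Big[\mathbb E\big(Z\mid U+\sqrt tZ\big)^2\Big]\in[0,1].$$

This is the fraction of the error variance that can be recovered from the measurement. The limit of $1-j_P(t)$ as $t\to0$, when it exists, is the MMSE dimension of $P$ [9].

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all distributions $P,Q$, all $t>0$ and all $|\rho|<1$, with $a=1-|\rho|$,*

$$c\,\rho^2\,j_P(2t)\,j_Q(2t)\ \le\ N_t(P,Q)\ \le\ \frac{\pi^2\rho^2}{6a^2}\,j_P(at)\,j_Q(at). \tag{1}$$

*For $\rho\neq0$, the noise level $at$ in the upper bound cannot be replaced by $a't$ with $a'>a$, whatever the constant. For $|\rho|\le1/4$,*

$$N_t(P,Q)=\tfrac12\rho^2j_P(t)j_Q(t)+O(|\rho|^3), \tag{2}$$

*with an absolute implied constant.*

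*Sketch of proof.* The upper bound combines Hoeffding's covariance identity with the Cauchy–Schwarz inequality. For the lower bound, consider the difference between the joint density and the product of its marginals. Convolving it with a rapidly decaying kernel gives the product of the derivatives of two smoothed marginals. A one-dimensional estimate then converts these derivatives into Fisher informations. See Appendix Section S1.5 for the full proof. □

For dependent signals, let $Z_x,Z_y$ be standard normal variables, independent of each other and of $\mu$. Define

$$\hat Z_x=\mathbb E(Z_x\mid\mu_x+\sqrt tZ_x),\qquad \hat Z_y=\mathbb E(Z_y\mid\mu_y+\sqrt tZ_y),\qquad \Gamma(t)=\mathbb E\big[\hat Z_x^2\hat Z_y^2\big].$$

The function $\Gamma$ depends only on the distribution of the signals.

**Theorem 4.** *Assume (A1) and (A2), and let $c$ and $a$ be as in Theorem 3. As $B\to\infty$,*

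$$c\rho^2\,\Gamma(2/B)-o(1)\ \le\ b_B\ \le\ \frac{\pi^2\rho^2}{6a^2}\,\Gamma(a/B)+o(1).$$

*Consequently, $b_B\to0$ if and only if $\rho=0$ or $\lim_{t\to0}\Gamma(t)=0$. For $|\rho|\le1/4$, we also have $b_B=\frac12\rho^2\Gamma(1/B)+O(|\rho|^3)+o(1)$.*

Thus the bias persists exactly when the errors are correlated and both can be partly recovered, in the same sample and at the same arbitrarily small scales. If averaging succeeds for one correlated error distribution satisfying (A2), it succeeds for all of them.

**Corollary 4.1.** *Assume (A2) with $\rho\neq0$, and fix $P_x$. Then $b_B\to0$ for every joint distribution with first marginal $P_x$ that satisfies (A1) if and only if $P_x$ has MMSE dimension 1.*

Both statements are proved in Appendix Section S1.6.

### 2.5 Allowing each sample its own error distribution

Following [1], we now let the error distribution vary between samples. Write $\gamma$ for the standard normal distribution and $D$ for Kullback–Leibler divergence.

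- **(A2′)** Each sample has a random error distribution $\Lambda$, which may depend on $\mu$ in any way. Given $(\mu,\Lambda)$, the errors are i.i.d. from $\Lambda$. Almost surely $\Lambda$ has zero mean, and $\mathbb E\,D(\Lambda\|\gamma\otimes\gamma)<\infty$.

Assumption (A2) is the case of a constant $\Lambda$. Under (A2′), let $G$ have conditional distribution $N(0,\Sigma_\Lambda)$ given $(\mu,\Lambda)$, where $\Sigma_\Lambda$ is the covariance of $\Lambda$.

**Theorem 5.** *Assume (A1) and (A2′), and suppose that neither $P_x$ nor $P_y$ has a singular continuous part. Then*

$$\lim_{B\to\infty}I(\bar X;\bar Y)=I\big((\mu_x,\ \mathbf 1_{\{\mu_x\in A_x\}}G_x)\,;\,(\mu_y,\ \mathbf 1_{\{\mu_y\in A_y\}}G_y)\big).$$

See Appendix Section S1.3 for the proof.

When both marginals have densities, the bias therefore vanishes for every error model in (A2′). When both have atoms, even uncorrelated errors can leave a bias. For example, let $\Lambda=N(0,\tau^2I_2)$, where the sample quality $\tau\in[1,2]$ is nonconstant and independent of $\mu$. The limiting bias is

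$$\mathbb P(\mu_x\in A_x,\mu_y\in A_y)\,I(\tau Z_x;\tau Z_y).$$

The second factor is positive because $|\tau Z_x|$ and $|\tau Z_y|$ are correlated.

## 3 Results

### 3.1 Independent zero-inflated signals can outrank dependent signals

Let $|\rho|=0.8$, so that $L\approx0.511$. Take two independent signals, each zero with probability 0.8 and otherwise drawn from a density. By Theorem 1, their observed mutual information tends to $0.64L\approx0.327$. For a Gaussian pair with correlation 0.6, it tends to the true value, about $0.223$. The independent pair ranks higher for all large $B$.

For estimators based on ranks, this does not depend on letting the number of samples grow first. In the setting of Theorem 1, fix $S$ samples and let $B\to\infty$. Two samples with different values of $\mu_x$ are ordered correctly with probability tending to 1. Two samples at the same atom are ordered by their normalized averaged errors, which converge in distribution to copies of $G_x$. The two rank vectors therefore converge jointly in distribution to those of $S$ copies of $(T_x,T_y)$, where

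$$T_x=P_x\big((-\infty,\mu_x)\big)+P_x(\{\mu_x\})\,\gamma\big((-\infty,G_x]\big)$$

and $T_y$ is defined likewise. This is the distributional transform [11] with dependent randomizers. Since $T_x$ and $(\mu_x,\mathbf 1_{\{\mu_x\in A_x\}}G_x)$ determine each other almost surely, $I(T_x;T_y)$ has exactly the bias in Theorem 1.

### 3.2 Without atoms, the bias can persist or decay slowly

**Claim 1.** *Let the signals be independent, and let the errors be Gaussian with $0<|\rho|<1$.*

*(a) If both signals have the middle-third Cantor distribution, then $\inf_B b_B>0$.*

*(b) If they have gamma distributions with shapes $\alpha,\beta\in(0,2)$, then $b_B\asymp B^{-(\alpha+\beta)/2}$.*

*(c) If both have finite Fisher information, then $b_B\asymp B^{-2}$.*

See Appendix Section S1.7 for the proof. In (a) the dimensions sum to more than 1, so the lower bound of Theorem 2 is zero. In (b), shapes of 0.1 give a bias of order $B^{-0.1}$.

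### 3.3 Added noise removes the limiting bias

**Claim 2.** *Assume (A1) and (A2′), and let $Z=(Z_x,Z_y)$ be a standard normal vector independent of the signals and errors. For every $h>0$,*

$$I(\bar X+hZ_x;\bar Y+hZ_y)\le I(\mu_x;\mu_y)+\frac{\mathbb E|\epsilon_1|^2}{2Bh^2}.$$

*The left side converges to $I(\mu_x;\mu_y)$ if $h\to0$ and $Bh^2\to\infty$.*

*Proof.* Let $\bar\epsilon$ be the averaged error. Mutual information is at most the divergence from any product distribution. By data processing, the left side is thus at most the divergence of $(\mu,Z+\bar\epsilon/h)$ from $P_x\otimes P_y\otimes\gamma\otimes\gamma$. The chain rule and convexity bound this by $I(\mu_x;\mu_y)+\mathbb E|\bar\epsilon|^2/(2h^2)$. Lower semicontinuity gives the matching lower limit. □

A fixed value $Bh^2=\kappa$ is not enough. Under (A2), it amounts to adding $N(0,\kappa I_2)$ to each error, which only replaces $\rho$ by $\rho/(1+\kappa)$. If $\rho$ is known, one can instead add independent Gaussian noise with covariance

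$$\frac1B\begin{pmatrix}|\rho|&-\rho\\-\rho&|\rho|\end{pmatrix}.$$

The resulting errors satisfy (A2) and are uncorrelated, so the bias vanishes by Theorem 4.

The corrected kernel of [1] does not remove the bias at a fixed $\kappa$ either. With error covariance $\Sigma$ and equal bandwidths $h$, that kernel is the Gaussian density with covariance $h^2I_2-2\Sigma/B$, defined for $\kappa>2(1+|\rho|)$. Take constant signals and Gaussian errors, and replace the sample averages in the estimator by expectations. The estimated density is then Gaussian with covariance $h^2I_2-\Sigma/B$, and it is evaluated at points with covariance $\Sigma/B$. With $r=\rho/(\kappa-1)$, the resulting value is

$$-\frac12\log(1-r^2)-\frac{\kappa}{\kappa-1}\cdot\frac{r^2}{1-r^2}.$$

For $\rho\ne0$ this is negative and does not depend on $B$, while the true value is zero.

## 4 Discussion

Under (A1) and (A2), averaging recovers the true mutual information exactly when the errors are uncorrelated or $\Gamma(t)\to0$. Whatever bias remains is upward and at most $L$. For mixtures of atoms and densities, it depends only on $\rho$ and on the probability that both signals lie at atoms.

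Our model requires nondegenerate, mean-zero errors at the atoms as well as elsewhere. It does not cover an assay that reports every true zero exactly, or one that truncates negative readings. Theorems 2 and 4 assume a common error distribution. The results concern population values, and we give no rate for the $o(1)$ terms when the signals are dependent.

Theorem 2 shows that the two dimensions do not determine the average bias in general. Its exact value for specific singular distributions, including the Cantor pair in Claim 1, remains open.

## S1 Proofs

We use standard information inequalities [4] freely. We also use that $J$ is homogeneous and subadditive on nonnegative functions, and that it does not increase under convolution with a probability distribution.

We need the entropic central limit theorem ([12]; see [13, Theorem 6.1] for vectors). For i.i.d. centered vectors with finite covariance $\Sigma$ and finite differential entropy, it states that the divergence of $B^{-1/2}\sum_{j\le B}\epsilon_j$ from $N(0,\Sigma)$ tends to zero.

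### S1.1 The averaged error can be replaced by a Gaussian error

Let $\mathbb P_0$ be the distribution under which $\mu_x\sim P_x$, $\mu_y\sim P_y$, $w_x\sim\gamma$ and $w_y\sim\gamma$ are independent. Put

$$X_t=\mu_x+\sqrt t\,w_x,\qquad Y_t=\mu_y+\sqrt t\,w_y,\qquad \Psi(u)=u\log u-u+1\ge0.$$

For a probability density $F$ with respect to $\mathbb P_0$ and a $\sigma$-field $\mathcal G$, let

$$\mathcal E(F,\mathcal G)=\mathbb E_0\Psi\big(\mathbb E_0[F\mid\mathcal G]\big).$$

Suppose that $\mathbb E_0\Psi(F)<\infty$ and that $\mathcal G_x,\mathcal G_y$ are independent under $\mathbb P_0$. By the chain rule, their mutual information under $F\mathbb P_0$ is

$$\mathcal E(F,\mathcal G_x\vee\mathcal G_y)-\mathcal E(F,\mathcal G_x)-\mathcal E(F,\mathcal G_y). \tag{3}$$

Write $\mathcal I_t(F)$ for $I(X_t;Y_t)$ under $F\mathbb P_0$.

**Lemma S1.** *Suppose that $F_n\to F$ in $L^1(\mathbb P_0)$ and $\limsup_n\mathbb E_0\Psi(F_n)\le\mathbb E_0\Psi(F)<\infty$. Then $\sup_{t>0}|\mathcal I_t(F_n)-\mathcal I_t(F)|\to0$.*

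*Proof.* The lemmas of Fatou and Scheffé give $\Psi(F_n)\to\Psi(F)$ in $L^1$. After discarding finitely many terms, these variables are therefore uniformly integrable.

Take any $\sigma$-fields $\mathcal G_n$, and put $H_n=\mathbb E_0[F_n\mid\mathcal G_n]$ and $H_n'=\mathbb E_0[F\mid\mathcal G_n]$. Both are nonnegative with mean 1, and $H_n-H_n'\to0$ in $L^1$. Hence $\Psi(H_n)-\Psi(H_n')\to0$ in probability. Jensen's inequality gives

$$0\le\Psi(H_n)\le\mathbb E_0[\Psi(F_n)\mid\mathcal G_n],$$

and similarly for $H_n'$. Conditional expectations preserve uniform integrability, so $\mathcal E(F_n,\mathcal G_n)-\mathcal E(F,\mathcal G_n)\to0$. Since the $\mathcal G_n$ were arbitrary, the convergence is uniform over $\sigma$-fields. Apply (3). □

**Lemma S2.** *Under (A1) and (A2′), the distribution of $(\mu,G)$ has a density $F$ with $\mathbb E_0\Psi(F)<\infty$, and*

$$I(\bar X;\bar Y)=\mathcal I_{1/B}(F)+o(1).$$

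*Proof.* Add $\Lambda$ as a coordinate. Under $\mathbb P_0$, draw it from a version of its true conditional distribution given $\mu$, independently of $w$. The proof of Lemma S1 holds unchanged on this larger space.

Let $W_B=B^{-1/2}\sum_{j\le B}\epsilon_j$, let $\Lambda_B$ be its distribution given $\Lambda$, and put $e_B=D(\Lambda_B\|N(0,\Sigma_\Lambda))$. The two distributions in $e_B$ have the same first and second moments. Therefore the divergence of $(\mu,\Lambda,W_B)$ from $\mathbb P_0$ is

$$I(\mu_x;\mu_y)+\mathbb E\,D\big(N(0,\Sigma_\Lambda)\,\|\,\gamma\otimes\gamma\big)+\mathbb Ee_B .$$

The first two terms are finite, and their sum is the divergence of $(\mu,\Lambda,G)$.

The entropic central limit theorem gives $e_B\to0$ almost surely. The entropy power inequality gives $e_B\le e_1\le D(\Lambda\|\gamma\otimes\gamma)$. Thus $\mathbb Ee_B\to0$ by dominated convergence, and Pinsker's inequality gives convergence of the densities in $L^1$. Lemma S1 now applies. Dropping the coordinate $\Lambda$ does not increase the divergence. □

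### S1.2 The bias splits over pairs of categories

*Proof of Lemma 1.* Let $f$ be the density of $\mu$ with respect to $P_x\otimes P_y$, and let $g_\rho$ be that of $G$ with respect to $\gamma\otimes\gamma$. Then $F=fg_\rho$. Let $f_n$ be the conditional expectation of $f$, under $\mathbb P_0$, given the two categories at level $n$.

Martingale convergence and Jensen's inequality show that $F_n=f_ng_\rho$ satisfies the hypotheses of Lemma S1. Together with Fatou's lemma, they also give $I(i;k)\to I(\mu_x;\mu_y)$, where $i,k$ denote the random categories.

Fix $n$. Under $F_n\mathbb P_0$, the signals have distribution $\sum\pi_{ik}P_i\otimes Q_k$. Hence $X_t$ is independent of $k$ given $i$, and $Y_t$ is independent of $i$ given $k$. The chain rule gives

$$I(i,X_t;k,Y_t)=I(i;k)+\sum_{i,k}\pi_{ik}N_t(P_i,Q_k).$$

The left side differs from $\mathcal I_t(F_n)$ by at most $H(i\mid X_t)+H(k\mid Y_t)$.

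As $t\to0$, the pair $(i,X_t)$ converges in distribution to $(i,\mu_x)$. Lower semicontinuity gives $\liminf I(i;X_t)\ge H(i)$, so $H(i\mid X_t)\to0$. The same holds for $k$. Let $B\to\infty$ and then $n\to\infty$, using Lemmas S1 and S2. □

**Lemma S3.** *Under (A1),*

$$\lim_{n\to\infty}\limsup_{t\to0}\Big|\Gamma(t)-\sum_{i,k}\pi_{ik}\,j_{P_i}(t)\,j_{Q_k}(t)\Big|=0 .$$

*Proof.* Identify $(Z_x,Z_y)$ with $w$, so that $\Gamma(t)=\mathbb E_0[f\hat Z_x^2\hat Z_y^2]$. The densities $f$ and $f_n$ give the same marginals. Under either one, $\mathbb E[\hat Z_x^4\hat Z_y^4]\le\mathbb EZ_x^8=105$ by the Cauchy–Schwarz and Jensen inequalities. Therefore, uniformly in $t$,

$$\big|\mathbb E_0[(f-f_n)\hat Z_x^2\hat Z_y^2]\big|\le\big(210\,\|f-f_n\|_1\big)^{1/2}\to0.$$

Moreover,

$$\mathbb E_0[f_n\hat Z_x^2\hat Z_y^2]=\sum_{i,k}\pi_{ik}\,\mathbb E_0[\hat Z_x^2\mid i]\,\mathbb E_0[\hat Z_y^2\mid k].$$

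Let $\tilde Z=\mathbb E_0[Z_x\mid X_t,i]$, so that $\mathbb E_0[\tilde Z^2\mid i]=j_{P_i}(t)$. It suffices to show that $\|\tilde Z-\hat Z_x\|_2\to0$ as $t\to0$ for fixed $n$; the argument for $y$ is the same.

The most probable category $\hat\imath$ given $X_t$ satisfies $\mathbb P_0(\hat\imath\ne i)\le H(i\mid X_t)\to0$. Clip $\tilde Z$ at $\pm\lambda$ and substitute $\hat\imath$ for $i$. The result is a function of $X_t$ whose $L^2$ distance from $\tilde Z$ is at most

$$\sqrt3/\lambda+2\lambda\,\mathbb P_0(\hat\imath\ne i)^{1/2}.$$

Since $\hat Z_x$ is the projection of $\tilde Z$ onto functions of $X_t$, it obeys the same bound. Let $t\to0$ and then $\lambda\to\infty$. □

### S1.3 Only the errors at atoms survive in the discrete–continuous case

We show that the $\sigma$-fields generated by the measurements converge. Continuity of entropy under such convergence is studied in general in [14].

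*Proof of Theorem 5.* Let $\mathcal G_x=\sigma(\mu_x,\mathbf 1_{\{\mu_x\in A_x\}}w_x)$. We claim that, as $t\to0$,

$$\mathbb E_0[H\mid X_t]\to\mathbb E_0[H\mid\mathcal G_x]\quad\text{in }L^1 \tag{4}$$

for every integrable function $H$ of $(\mu_x,w_x)$. Conditional expectations are contractions. It is therefore enough to check the following three families, whose span is dense.

1. Let $H=g(\mu_x)$ with $g$ bounded and continuous. Then $g(X_t)\to H$ in $L^1$, so $\mathbb E_0[H\mid X_t]\to H$.

2. Let $H=\mathbf 1_{\{\mu_x=a\}}v(w_x)$, with $a\in A_x$ and $v$ continuous of compact support. Then $v((X_t-a)/\sqrt t)\to H$ in $L^1$, with the same conclusion.

3. Let $H=\mathbf 1_{\{\mu_x\notin A_x\}}g(\mu_x)v(w_x)$, with $g,v$ bounded and $\int v\,d\gamma=0$. Here $\mathbb E_0[H\mid\mathcal G_x]=0$. If $p$ is the density of the nonatomic part of $P_x$, then
$$\big\|\mathbb E_0[H\mid X_t]\big\|_1=\int\Big|\int (gp)(x-\sqrt t\,w)\,v(w)\,d\gamma(w)\Big|\,dx.$$
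This tends to zero by continuity of translation in $L^1(\mathbb R)$.

This proves (4), and the same holds for $y$. By independence under $\mathbb P_0$, we get $\mathbb E_0[H\mid X_t,Y_t]\to\mathbb E_0[H\mid\mathcal G_x\vee\mathcal G_y]$ when $H$ is a product of a function of $(\mu_x,w_x)$ and a function of $(\mu_y,w_y)$. By density, this holds for every integrable $H$.

Apply these limits to the density $F$ of Lemma S2 and to its two marginal densities. The variables $\Psi(\mathbb E_0[F\mid\mathcal G])$ are uniformly integrable over all $\mathcal G$, by Jensen's inequality. Hence all three terms of (3) converge. The limit is the mutual information between $\mathcal G_x$ and $\mathcal G_y$ under $F\mathbb P_0$. □

*Proof of Theorem 1.* Now $G$ is independent of $\mu$. By the chain rule, the limit in Theorem 5 equals

$$I(\mu_x;\mu_y)+I\big(\mathbf 1_{\{\mu_x\in A_x\}}G_x;\mathbf 1_{\{\mu_y\in A_y\}}G_y\mid\mu\big).$$

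Given $\mu$, the last information is $L$ if both signals lie at atoms and zero otherwise. □

### S1.4 Local dimensions give sharp bounds on the average bias

The links between Gaussian smoothing, quantized entropy and local dimension are classical [5, 6, 15], and averaging entropy over scales is a standard tool in fractal geometry [16]. We include the short arguments that we need.

For a bounded variable $U\sim P$, define

$$m_P(s)=I(U;U+e^{-s}Z),\qquad\delta_P(s)=m_P(s+L)-m_P(s).$$

The function $m_P$ is nondecreasing by data processing. With $h$ denoting differential entropy, $m_P(s)-s=h(U+e^{-s}Z)-h(Z)$ is nonincreasing. Thus $m_P$ is 1-Lipschitz and $0\le\delta_P\le L$.

**Lemma S4.** *For $P,Q$ with bounded support and $t=e^{-2s}$,*

$$\big(L-\delta_P(s)-\delta_Q(s)\big)_+\le N_t(P,Q)\le L-\max\big(\delta_P(s),\delta_Q(s)\big).$$

*Proof.* Let $X=U+\sqrt tG_x$ and $Y=V+\sqrt tG_y$. Expanding in differential entropies gives

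$$N_t=L+m_P(s)+m_Q(s)-I(U;X,Y)-I(V;X,Y\mid U).$$

Given $U$, the variable $X$ reveals $G_x$, and the conditional variance of $G_y$ becomes $1-\rho^2=e^{-2L}$. Hence $I(V;X,Y\mid U)=m_Q(s+L)$. Since $U$ and $V$ are independent, we also have

$$m_P(s)\le I(U;X,Y)\le I(U;X,Y\mid V)=m_P(s+L).$$

So $L-\delta_P-\delta_Q\le N_t\le L-\delta_Q$. Symmetry and $N_t\ge0$ complete the proof. □

We record two further facts. First, uniformly in $P$ and in the integer $l\geq 0$,

$$m_P(l\log2)=H(\lfloor2^lU\rfloor)+O(1). \tag{5}$$

To see this, put $K=\lfloor2^lU\rfloor$ and $X=2^lU+Z$, and write $I(U;X)=H(K)-H(K\mid X)+I(U;X\mid K)$. The last term is at most $\frac12\log2$ by the Gaussian capacity bound. Also $H(K\mid X)\le H(K-\lfloor X\rfloor)=O(1)$, because this integer variable has a bounded second moment.

Second, let $s_B=\frac12\log B$. Then $s_{B+1}-s_B=1/(2B)+O(B^{-2})$. For every bounded Lipschitz function $g$, the logarithmic average of $g(s_B)$ up to $M$ is therefore $s_M^{-1}\int_0^{s_M}g+o(1)$. For $g=\delta_P$ the integral telescopes:

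$$\int_{s'}^{s''}\delta_P(s)\,ds=L\big(m_P(s'')-m_P(s')\big)+O(L^2). \tag{6}$$

*Proof of Theorem 2(a).* Fix a level $n$ and a bounded category $i$. Let $U\sim P_i$ and

$$\xi_l=-\frac{\log P_i(D_l(U))}{l\log2}.$$

By martingale convergence, $P_i(D_l(U))/P_x(D_l(U))$ tends almost surely to a positive constant. So the lower and upper limits of $\xi_l$ are $\underline d_x(U)$ and $\overline d_x(U)$.

The category meets at most $2^l$ dyadic intervals of length $2^{-l}$, which gives $\mathbb P(\xi_l>\lambda)\le2^{-l(\lambda-1)}$. It follows that $\sup_l\xi_l$ is integrable and that $\overline d_x\le1$ almost surely. Fatou's lemma in both directions and (5) yield

$$\mathbb E[\underline d_x\mid i]\le\liminf_{s\to\infty}\frac{m_{P_i}(s)}s\le\limsup_{s\to\infty}\frac{m_{P_i}(s)}s\le\mathbb E[\overline d_x\mid i].$$

For bounded categories $i,k$, Lemma S4 and (6) now place all limit points of the logarithmic average of $N_{1/B}(P_i,Q_k)$ between

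$$L\big(1-\mathbb E[\overline d_x\mid i]-\mathbb E[\overline d_y\mid k]\big)_+\quad\text{and}\quad L\big(1-\max(\mathbb E[\underline d_x\mid i],\mathbb E[\underline d_y\mid k])\big).$$

Sum with weights $\pi_{ik}$. The remaining pairs of categories contribute at most $L\,\mathbb P(\mu\notin[-n,n)^2)$. As $n\to\infty$, the conditional expectations converge almost surely to the local dimensions. Bounded convergence and Lemma 1 finish the proof. □

*Proof of Theorem 2(b).* Divide the positive integers into consecutive blocks of lengths $1,2,3,\dots$. Divide each block, up to rounding, into four runs with proportions

$$\theta,\qquad1-d_y-\theta,\qquad1-d_x-\theta,\qquad d_x+d_y+\theta-1.$$

These numbers are nonnegative and sum to 1. Let $E_x$ be the union of the second and fourth runs, and let $E_y$ be the union of the third and fourth runs. These sets have densities $d_x$ and $d_y$.

Let the binary digits of $\mu_x$ be independent fair bits at positions in $E_x$, and zero elsewhere. Construct $\mu_y$ independently from $E_y$. Almost surely $P_x(D_l(\mu_x))=2^{-|E_x\cap[1,l]|}$, so the local dimension is $d_x$. The same holds for $y$.

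Put $\chi_x(s)=\mathbf 1\{\lceil s/\log2\rceil\in E_x\}$, and define $\chi_y$ likewise. By (5), $m_{P_x}(s)=\int_0^s\chi_x+O(1)$. By (6), the integral of $\delta_{P_x}-L\chi_x$ over the scales belonging to one run is $O(1)$. This difference has constant sign on each run, and there are $O(\sqrt s)$ runs below $s$. Hence

$$\int_0^s\big(|\delta_{P_x}-L\chi_x|+|\delta_{P_y}-L\chi_y|\big)=o(s).$$

Both bounds in Lemma S4 are Lipschitz functions of $(\delta_{P_x},\delta_{P_y})$. At $(L\chi_x,L\chi_y)$, both equal $L(1-\chi_x)(1-\chi_y)$, whose average tends to $\theta L$. Lemma S2 gives $b_B=N_{1/B}(P_x,P_y)+o(1)$, so $\langle b\rangle_M\to\theta L$.

The same bounds show that the logarithmic average of $\min(N_{1/B},L-N_{1/B})$ tends to zero. If $\limsup N_{1/B}<L$, this would force $\langle b\rangle_M\to0$. If $\liminf N_{1/B}>0$, it would force $\langle b\rangle_M\to L$. Both are impossible when $0<\theta<1$. □

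### S1.5 Spurious information is bounded by products of Fisher informations

*Proof of Theorem 3.* The case $\rho=0$ is trivial. By scaling and reflection, assume $t=1$ and $\rho>0$. Write $p_s=P*\phi_s$ and $q_s=Q*\phi_s$. Let $r$ be the joint density of $(U+G_x,V+G_y)$, and put $\Delta=r-p_1\otimes q_1$.

**Upper bound.** Let $T\sim N(0,\rho)$. The errors can be written as $T$ plus independent $N(0,a)$ variables, so

$$\Delta(x,y)=\operatorname{Cov}\big(p_a(x-T),q_a(y-T)\big).$$

Let $K(u,v)=\operatorname{Cov}(\mathbf 1_{\{T>u\}},\mathbf 1_{\{T>v\}})$, which has Gaussian tails. Hoeffding's identity (see [17]) states that

$$\operatorname{Cov}(g(T),\tilde g(T))=\iint g'(u)\tilde g'(v)K(u,v)\,du\,dv$$

for smooth functions whose derivatives grow at most polynomially. It gives $\Delta=(p_a'\otimes q_a')*K$. Since $p_a*\phi_\rho=p_1$, the Cauchy–Schwarz inequality gives

$$\frac{\Delta^2}{p_1\otimes q_1}\le\Big(\frac{p_a'^2}{p_a}\otimes\frac{q_a'^2}{q_a}\Big)*\frac{K^2}{\phi_\rho\otimes\phi_\rho}.$$

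Kullback–Leibler divergence is at most $\chi^2$ divergence. Integrating, we obtain

$$N_1\le J(p_a)J(q_a)\iint\frac{K^2}{\phi_\rho\otimes\phi_\rho}.$$

Let $e_0,e_1,\dots$ be the orthonormal Hermite polynomials for $N(0,\rho)$, so that $e_n'=\sqrt{n/\rho}\,e_{n-1}$. Hoeffding's identity shows that $\iint K\,(e_{m-1}\otimes e_{n-1})$ equals $\rho/n$ if $m=n$ and zero otherwise. Therefore

$$K=(\phi_\rho\otimes\phi_\rho)\sum_{n\ge1}\frac\rho n\,e_{n-1}\otimes e_{n-1},$$

because the two sides have the same moments and both have finite exponential moments. By Parseval's identity, the last integral is $\rho^2\sum n^{-2}=\pi^2\rho^2/6$. Finally, $J(p_a)=j_P(a)/a$.

**Lower bound.** Here $C$ denotes an absolute constant that may change between lines. Let $\psi(x)=\frac32(1+|x|)^{-4}$, a probability density with second moment 1. Put $\bar p=\psi*p_2$ and $\bar q=\psi*q_2$. We have

$$(1+|u|)^{-4}\psi(x)\le\psi(x-u)\le(1+|u|)^4\psi(x). \tag{7}$$

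In particular, $\psi*P\le C\bar p$ and $\psi*Q\le C\bar q$.

The Fourier transform of $\Delta$ is

$$\hat\Delta(\omega,\nu)=\hat p_1(\omega)\hat q_1(\nu)\big(e^{-\rho\omega\nu}-1\big). \tag{8}$$

Let $\beta(z)=z/(1-e^{-z})$, and define $\Theta$ by $\hat\Theta(\omega,\nu)=\beta(\rho\omega\nu)e^{-(\omega^2+\nu^2)/2}$. Then (8) gives

$$\Theta*\Delta=\rho\;p_2'\otimes q_2'.$$

The function $\beta$ is smooth on $\mathbb R$, and each of its derivatives of positive order is bounded. So $\hat\Theta$ is a Schwartz function, uniformly over $|\rho|\le1$. It follows that $|\Theta|\le C\,\psi\otimes\psi$.

Put $\bar r=r+p_1\otimes q_1$. By (7) and the finiteness of Gaussian moments, $|\Theta|*\bar r\le C\,\bar p\otimes\bar q$. The Cauchy–Schwarz inequality gives

$$(\Theta*\Delta)^2\le(|\Theta|*\bar r)\,\big(|\Theta|*(\Delta^2/\bar r)\big).$$

Dividing by $\bar p\otimes\bar q$ and integrating yields

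$$\rho^2\int\frac{p_2'^2}{\bar p}\int\frac{q_2'^2}{\bar q}\le C\iint\frac{\Delta^2}{\bar r}\le2C\iint\big(\sqrt r-\sqrt{p_1\otimes q_1}\big)^2\le2C\,N_1. \tag{9}$$

It remains to replace $\bar p$ by $p_2$ in the denominator. Write $p=p_2$. Hölder's inequality gives

$$|p'(x)|\le p(x)^{3/4}\Big(\int\frac{|x-u|^4}{16}\phi_2(x-u)\,dP(u)\Big)^{1/4}\le C\,p(x)^{3/4}\,\bar p(x)^{1/4}.$$

Thus $p'^2/p\le C_1\sqrt{p\bar p}$ for an absolute constant $C_1$. Convexity of the squared Hellinger distance gives

$$\int\big(\sqrt{\bar p}-\sqrt p\big)^2\le\int\psi(u)\,\big\|\sqrt{p(\cdot-u)}-\sqrt p\big\|_2^2\,du\le\big\|(\sqrt p)'\big\|_2^2=\frac{J(p)}4 .$$

Let $\lambda=\max(4,4C_1^2)$ and $E=\{\bar p>\lambda p\}$. On $E$,

$$\sqrt{p\bar p}\le\lambda^{-1/2}\bar p\le4\lambda^{-1/2}\big(\sqrt{\bar p}-\sqrt p\big)^2.$$

Hence $\int_Ep'^2/p\le C_1\lambda^{-1/2}J(p)\le J(p)/2$. Since $J(p)$ is finite,

$$J(p)\le2\int_{E^c}\frac{p'^2}p\le2\lambda\int\frac{p'^2}{\bar p}.$$

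The same holds for $q_2$. Substitution into (9) proves the lower bound in (1).

**Optimality of the noise level.** Let $P=Q$ have density proportional to $(1+\cos\omega x)\phi_R(x)$, and let $R\to\infty$. Then $\hat P(\omega)\to1/2$. Pinsker's inequality and (8) give

$$\liminf_{R\to\infty}N_1\ge\lim_{R\to\infty}\tfrac12|\hat\Delta(\omega,-\omega)|^2=\tfrac1{32}e^{-2\omega^2}\big(e^{\rho\omega^2}-1\big)^2.$$

The density $p_{a'}$ is proportional to $\phi_{R+a'}(x)(1+\kappa_R\cos\omega_Rx)$, where $\omega_R\to\omega$ and $\kappa_R\to e^{-a'\omega^2/2}$. Differentiating its logarithm gives $\limsup_RJ(p_{a'})\le4\omega^2e^{-a'\omega^2}$ for large $\omega$. If $a'>1-\rho$, the ratio $N_1/J(p_{a'})^2$ is therefore unbounded.

**Expansion for small correlation.** For $|\rho|\le1/4$, the density $g_\rho$ of Section S1.2 satisfies

$$|\partial_\rho^2g_\rho(z)|\le C(1+|z|^4)e^{|z|^2/10}.$$

Hence $g_\rho=1+\rho z_xz_y+O(\rho^2)$ in $L^3(\gamma\otimes\gamma)$. Work under $\mathbb P_0$ with marginals $P,Q$, and put

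$$\zeta=\mathbb E_0[g_\rho\mid X_1,Y_1]-1=\rho\hat Z_x\hat Z_y+O_{L^3}(\rho^2).$$

Then $N_1=\mathbb E_0\Psi(1+\zeta)$. Since $|\Psi(1+u)-u^2/2|\le C|u|^3$ for $u\ge-1$, equation (2) follows. □

### S1.6 The function Γ decides whether the bias vanishes

*Proof of Theorem 4.* Apply (1) and (2) to each pair $(P_i,Q_k)$ and sum with weights $\pi_{ik}$. Lemmas 1 and S3 give the two bounds and the expansion. The upper bound, together with $\liminf b_B\ge0$, proves that the stated condition is sufficient.

Conversely, suppose that $\rho\ne0$ and $b_B\to0$. The lower bound gives $\Gamma(2/B)\to0$. Since $J(P*\phi_t)$ is nonincreasing in $t$, we have $j_P(t)\le2j_P(2/B)$ whenever $2/B\le t\le4/B$. Lemma S3 then gives

$$\limsup_{t\to0}\Gamma(t)\le4\limsup_{B\to\infty}\Gamma(2/B)=0.\qquad\square$$

*Proof of Corollary 4.1.* If $j_{P_x}(t)\to0$, then $\hat Z_x\to0$ in probability. Both $\hat Z_x$ and $\hat Z_y$ have eighth moments at most 105, so $\Gamma(t)\to0$. Conversely, a constant $\mu_y$ gives $\hat Z_y=Z_y$ and $\Gamma(t)=j_{P_x}(t)$. Apply Theorem 4. □

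### S1.7 Fisher information of the Cantor and gamma distributions

*Proof of Claim 1.* Here $b_B=N_{1/B}(P_x,P_y)$ exactly. By (1), it suffices to estimate $j_P$.

(a) The Cantor distribution $P$ is the equal mixture of two copies of itself scaled by $1/3$. Subadditivity of $J$ gives $j_P(t/9)\le j_P(t)$. De Bruijn's identity, $\frac{d}{dt}h(P*\phi_t)=\frac12J(P*\phi_t)$, gives $m_P'(s)=1-j_P(e^{-2s})$. The proof of (5), with base 3, gives $m_P(s)/s\to d=\log2/\log3$.

The averages of $j_P(e^{-2s})$ over consecutive windows of length $\log3$ are thus nonincreasing, with limit $1-d$. So every such window has average at least $1-d$. For each $t>0$, some $t'\in[t,9t]$ therefore has $j_P(t')\ge1-d$. Monotonicity of $J(P*\phi_t)$ gives $j_P(t)\ge(1-d)/9$.

(b) Let $p$ be a gamma density with shape $\alpha\in(0,2)$, and let $t\le2$. We show that $J(p*\phi_t)\asymp t^{\alpha/2-1}$, with constants depending on $p$.

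Let $\chi$ rise linearly from 0 to 1 on $[\sqrt t,2\sqrt t]$ and be constant on either side. The function $(1-\chi^2)p$ has mass $O(t^{\alpha/2})$, so its convolution with $\phi_t$ has Fisher information $O(t^{\alpha/2-1})$. Also,

$$J(\chi^2p)\le\frac Ct\int_0^{2\sqrt t}p+C\int_{\sqrt t}^\infty(1+x^{-2})p(x)\,dx=O(t^{\alpha/2-1}).$$

Subadditivity gives the upper bound.

For the lower bound, let $X=U+\sqrt tZ$ with $U\sim p$. Integration by parts and the Cauchy–Schwarz inequality give

$$\mathbb P(X<0)^2\le J(p*\phi_t)\,\mathbb E\big[X^2\mathbf 1_{\{X<0\}}\big].$$

The probability is at least $\mathbb P(U<\sqrt t)\,\mathbb P(Z<-1)$, which is of order $t^{\alpha/2}$. The expectation is at most $t\,\mathbb E[Z^2\mathbf 1_{\{U<\sqrt t|Z|\}}]=O(t^{1+\alpha/2})$. Hence $j_P(t)\asymp t^{\alpha/2}$.

(c) For $t\le2$, we have $0<J(p*\phi_2)\le J(p*\phi_t)\le J(p)<\infty$. Hence $j_P(t)\asymp t$. □
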